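# The distribution of the outcome of restabilization under random preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-sided markets whose choice functions are substitutable and satisfy the law of aggregate demand, and ask what must be known about random preferences to know the distribution of an outcome. The outcomes are the firm-optimal stable matching, the worker-optimal stable matching and, in many-to-one markets, the restabilization of a given initial matching. To a random choice function we attach its *signature*, a list of signed probabilities describing how departing partners are replaced. For a firm whose preferences are independent of those of the other agents, two random choice functions give the same outcome distribution in every such market if and only if they have the same signature. For responsive preferences with fixed quotas, the joint probabilities of first choices from menus determine the distribution of each outcome, although they do not determine the distribution of rankings. Every substitutable and consistent choice function that violates the law of aggregate demand belongs to a market in which first-choice probabilities no longer suffice.

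**Keywords:** Stable matchings, Restabilization, Random choice, Substitutability.

**Subject Classification:** C78, D47.

## 1 Introduction

When workers retire or firms enter, a stable matching is disrupted and a chain of offers leads to a new one. The known descriptions of this new matching take the whole preference profile as given. An observer usually has only a probabilistic description of preferences, and choice data reveal only part of it. We determine exactly which part matters.

Suppose that a firm has chosen from a pool of workers, and fix $k$ chosen workers and $k$ rejected ones. Under substitutability and the law of aggregate demand (LAD), a chosen worker who leaves the pool has at most one replacement. If the replacements of the $k$ chosen workers are the $k$ rejected ones in some order, record the sign of that permutation. Otherwise record zero. The *signature* of a random choice function is the list of the expected values of these signs. We prove the following.

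- In markets satisfying substitutability and LAD, and for a firm independent of the other agents, the signature is a complete invariant. Equal signatures give equal distributions of each extreme stable matching and, in many-to-one markets, of the restabilization of any given matching. Unequal signatures are told apart by a single market in which every other agent has a fixed ranking and quota one (Theorem 13).
- With responsive preferences and fixed quotas, these distributions are linear functions of the joint probabilities of the agents' first choices, with one menu per agent. Preferences may be arbitrarily correlated (Theorem 14). For substitutable and $q$-separable preferences, choice probabilities do not suffice (Example 15).
- All symmetric ways of breaking ties within classes of workers have the same signature, provided they satisfy substitutability and LAD and hire the same numbers from each class (Theorem 17).
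- Without LAD, the complete invariant for the firm-optimal matching is the joint distribution of choices along nested menus. For a firm with one position, this is the entire distribution of its ranking of acceptable workers (Theorem 19). Any one violation of LAD can make first-choice probabilities insufficient (Theorem 20).

Blum et al. (1997) studied restabilization in one-to-one markets, and Cantala (2004) introduced the Set Offering algorithm for many-to-one markets. For substitutable and $q$-separable preferences, Millán (2022) shows that this algorithm takes a firm quasi-stable matching to the worker-worst stable matching above it, which is its join with the firm-optimal matching. Wu and Roth (2018) and Bonifacio et al. (2022, 2024) study the underlying lattices, and the latter obtain join formulas under LAD. These results concern one known profile. Millán's description of the outcome is our starting point.

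Mauras (2020) computes the probability that a given one-to-one matching is optimal for one side, by inclusion–exclusion over the rotations of Irving and Leather (1986). We use his idea. Rotations for choice functions were developed by Faenza and Zhang (2020), and our vacancy cycles are a version of them. With general choice functions, several cycles can pass through one firm, and the sign in the inclusion–exclusion depends on how they are connected across the market. The new step is that this sign factors into one sign per agent (Theorem 9).

Block and Marschak (1960) and Falmagne (1978) studied the first-choice probabilities of a random ranking, and the alternating sums in Lemma 10 are theirs. These probabilities do not identify the distribution of the ranking; we use the example in Fishburn (1998). Theorem 14 shows that this failure of identification does not affect the distribution of the deferred acceptance outcome. Theorem 17 is an analogue, for stable matchings, of the equivalences between lotteries proved by Abdulkadiroğlu and Sönmez (1998) and Pathak and Sethuraman (2011) for top trading cycles.

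Section 2 presents the model. Section 3 proves the factorization, and Section 4 the characterization. Section 5 applies it to first choices and lotteries. Section 6 treats markets without LAD.

## 2 Preliminaries

There are finite sets $F$ of firms, $W$ of workers and $E$ of contracts. Each contract names one firm and one worker. When two agents share only one contract, we identify it with the partner. For $Y\subseteq E$, let $Y(i)$ be the set of contracts in $Y$ that name agent $i$. We write $Y+e$ and $Y-e$ for adding and deleting a contract. Agent $i$ has a choice function $C_i$, with $C_i(Y)\subseteq Y$ for each menu $Y\subseteq E(i)$.

**Definition 1.** A choice function $C$ is *substitutable* if $C(Y)\cap Y'\subseteq C(Y')$ whenever $Y'\subseteq Y$. It satisfies *LAD* if $|C(Y')|\le |C(Y)|$ whenever $Y'\subseteq Y$. It is *regular* if it has both properties. It is *consistent* if $C(Y)\subseteq Y'\subseteq Y$ implies $C(Y')=C(Y)$.

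Substitutability says that a contract rejected from a menu is rejected from every larger menu. A regular choice function is consistent, since $C(Y')$ contains $C(Y)$ and is not larger. A market is regular if all its choice functions are.

A choice function is *responsive with quota* $q\ge1$ if there is a strict ranking of the agent's contracts and an outside option $o$, and the agent takes the best $q$ available contracts ranked above $o$, or all of them if there are fewer. A market is *many-to-one* if every worker is responsive with quota one.

A firm with substitutable and $q$-separable preferences, as in Millán (2022), takes only acceptable workers, and as many as its quota allows. Its choice function is therefore regular.

**Definition 2.** A matching is a set $\mu\subseteq E$. It is *stable* if $C_i(\mu(i))=\mu(i)$ for all $i$, and no $e\notin\mu$ satisfies $e\in C_i(\mu(i)+e)$ for both agents $i$ that it names.

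Given $\mu$, let $D$ be the set of contracts $e\notin\mu$ whose worker $w$ satisfies $e\in C_w(\mu(w)+e)$. Put $X_f=\mu(f)\cup D(f)$. For substitutable and consistent choice functions, $\mu$ is stable if and only if

$$C_w(\mu(w))=\mu(w)\ \text{ for all } w,\qquad C_f(X_f)=\mu(f)\ \text{ for all } f. \tag{1}$$

Indeed, at a stable matching each $e\in D(f)$ is rejected from $\mu(f)+e$, and hence from $X_f$. Consistency then gives (1), and it also gives the converse.

We use the following known result (Blair 1988; Alkan 2002; Fleiner 2003).

**Theorem 3.** *If all choice functions are substitutable and consistent, there is a stable matching $\mu_W$ such that, for every stable $\mu$ and all $w$ and $f$,*

$$C_w(\mu(w)\cup\mu_W(w))=\mu_W(w),\qquad C_f(\mu(f)\cup\mu_W(f))=\mu(f).$$

*There is also a stable matching $\mu_F$ with the roles of the two sides exchanged. In a regular market, each agent has the same number of contracts in all stable matchings.*

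Consider a regular many-to-one market. An *initial matching* $\mu^0$ gives each worker at most one contract, which is acceptable to her. Let $S_W(\mu^0)$ be the set of stable matchings that all workers weakly prefer to $\mu^0$. In the *truncated market*, each worker employed at $\mu^0$ declares unacceptable every contract below her initial one.

**Lemma 4.** *Let $\hat\mu$ be the firm-optimal stable matching of the truncated market. If $\hat\mu$ employs every worker employed at $\mu^0$, it is the worker-worst element of $S_W(\mu^0)$. Otherwise $S_W(\mu^0)$ is empty.*

**Proof.** If a worker holds a contract at least as good as her initial one, truncation does not change the contracts to which she would switch. So $S_W(\mu^0)$ consists of the stable matchings of the truncated market that employ every worker employed at $\mu^0$. By Theorem 3, either all of them do so or none does, and $\hat\mu$ is the worst of them for the workers. ∎

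The *outcome of restabilization* $R(\mu^0)$ is the worker-worst element of $S_W(\mu^0)$. We put $R(\mu^0)=*$ if this set is empty. In particular, $R(\emptyset)=\mu_F$.

In Millán's model, a stable matching disrupted by retirements or by the entry of firms is firm quasi-stable. For every firm quasi-stable $\mu^0$, her Theorems 14–16 show that the Set Offering algorithm returns $R(\mu^0)$, and that each worker gets the better of her jobs at $\mu^0$ and at $\mu_F$.

## 3 Replacement patterns and vacancy cycles

In this section all choice functions are regular and deterministic.

If $a\in C(X)$, then $C(X-a)$ contains $C(X)-a$ and at most one other contract. When it exists, that contract is the *replacement* of $a$ at $X$.

A *frame of order* $k\ge0$ is a tuple $\varphi=(K,N;a;b)$. Here $a=(a_1,\dots,a_k)$ and $b=(b_1,\dots,b_k)$ list two $k$-element sets $A$ and $B$, and $K,N,A,B$ are pairwise disjoint sets of contracts of one agent. Its menu is $X=K\cup N\cup A\cup B$. For $J\subseteq[k]=\{1,\dots,k\}$, write $a_J,b_J$ for the sublists indexed by $J$, and $A_J,B_J$ for the corresponding sets.

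**Definition 5.** Let $\pi$ be a permutation of $[k]$. The choice function $C$ has *pattern* $\pi$ on $\varphi$ if

$$C(X\setminus A_J)=K\cup(A\setminus A_J)\cup B_{\pi(J)} \tag{2}$$

for all $J\subseteq[k]$. There is at most one such $\pi$. The *sign* $s_C(\varphi)$ is $\operatorname{sgn}\pi$ if $C$ has pattern $\pi$, and $0$ if it has no pattern.

For a frame of order zero, the sign is the indicator of $C(K\cup N)=K$. For the empty frame it is $1$.

**Lemma 6.**

1. *If (2) holds whenever $|J|\le1$, or whenever $|J|\ge k-1$, then it holds for all $J$.*
2. *$C$ has pattern $\pi$ on $(K,N;a;b)$ if and only if it has pattern $\pi$ on $(K,\emptyset;a;b)$ and each $e\in N$ is rejected from $(K\cup B)+e$.*

**Proof.** The right side of (2) has $|K|+k$ elements.

Suppose that (2) holds whenever $|J|\le1$, and take any $J$. By substitutability, $C(X\setminus A_J)$ contains $K\cup(A\setminus A_J)$ and each $b_{\pi(j)}$ with $j\in J$. By LAD it has at most $|C(X)|=|K|+k$ elements. So (2) holds.

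Suppose instead that (2) holds whenever $|J|\ge k-1$, and take any $J$. The contracts of $N$ are rejected from $X\setminus A$. For $j\notin J$, the contract $b_{\pi(j)}$ is rejected from $(X\setminus A)+a_j$. All these contracts are therefore rejected from $X\setminus A_J$, so the left side of (2) is contained in the right side. By LAD it has at least $|C(X\setminus A)|=|K|+k$ elements. This proves part 1.

In part 2, necessity follows from consistency. For sufficiency, each menu $X\setminus A_J$ contains $(K\cup B)+e$ for every $e\in N$. So all of $N$ is rejected from it, and deleting $N$ does not change the choice. ∎

By part 1, if $C(X)=K\cup A$, then $s_C(\varphi)$ is the determinant of the matrix whose $(j,l)$ entry is $1$ when $b_l$ replaces $a_j$ at $X$, and $0$ otherwise.

Let $\mu$ be stable and let $e\in\mu(f)$. Denote by $r(e)\in D(f)$ the replacement of $e$ at $X_f$, if there is one. If its worker $w$ drops a contract when choosing from $\mu(w)+r(e)$, then by LAD she drops exactly one, which we call $T(e)$. In all other cases $T(e)$ is undefined. The partial map $T:\mu\to\mu$ is the *vacancy map* of $\mu$. It describes one step of a vacancy chain.

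**Lemma 7.** *If $\mu$ is stable and $\mu\ne\mu_W$, its vacancy map has a cycle.*

**Proof.** Put $\nu=\mu_W$. By Theorem 3, $\mu\setminus\nu$ is nonempty. The same theorem and substitutability give $\nu\setminus\mu\subseteq D$. It suffices to show that $T$ is defined on $\mu\setminus\nu$ and maps this set into itself.

Take $e\in\mu\setminus\nu$, with firm $f$. Since $\nu(f)\subseteq X_f-e$, LAD gives

$$|C_f(X_f-e)|\ge|\nu(f)|=|\mu(f)|.$$

Hence $d=r(e)$ exists. Let $w$ be its worker. If $d\notin\nu$, substitutability gives $d\in C_f(\nu(f)+d)$, so the stability of $\nu$ implies that $w$ rejects $d$ from $\nu(w)+d$. Thus, whether or not $d\in\nu$,

$$C_w\big((\mu(w)\cup\nu(w))+d\big)=\nu(w).$$

By LAD, $|C_w(\mu(w)+d)|\le|\nu(w)|=|\mu(w)|$. Since $d\in D$, the worker keeps $d$ and drops a contract $T(e)\in\mu(w)$. This contract is also rejected from the larger menu above, so $T(e)\notin\nu$. ∎

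Fix a linear order on $E$. A pair of matchings $(\mu,\nu)$ is *balanced* if $|\mu(i)|=|\nu(i)|$ for all $i$. For such a pair put

$$K=\mu\cap\nu,\qquad L=\mu\setminus\nu,\qquad H=\nu\setminus\mu,\qquad O=E\setminus(\mu\cup\nu).$$

For $N\subseteq O$, define the frames

$$\varphi_f(N)=(K(f),N(f);L(f);H(f)),\qquad \varphi_w(N)=(K(w),N(w);H(w);L(w)),$$

with all lists in increasing order.

Let $\alpha:L\to H$ send the $j$-th contract of each $L(f)$ to the $j$-th contract of $H(f)$. Let $\beta:H\to L$ send the $j$-th contract of each $H(w)$ to the $j$-th contract of $L(w)$. Put $\varepsilon=(-1)^{c}$, where $c$ is the number of cycles of the permutation $\beta\alpha$. None of these objects depends on preferences. Define

$$M(\mu,\nu)=\varepsilon\sum_{N\cup N'=O}(-1)^{|N\cap N'|}\prod_{f\in F}s_{C_f}(\varphi_f(N))\prod_{w\in W}s_{C_w}(\varphi_w(N')), \tag{3}$$

and put $M(\mu,\nu)=0$ for unbalanced pairs. Each term of (3) contains exactly one sign for each agent.

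**Lemma 8.** *$M(\mu,\nu)\ne0$ if and only if $\mu$ is stable and $\nu=(\mu\setminus Z)\cup r(Z)$ for a union $Z$ of cycles of the vacancy map of $\mu$. If $Z$ consists of $m\ge0$ cycles, then $M(\mu,\nu)=(-1)^m$.*

**Proof.** Consider a balanced pair. For $e\in O$ with firm $f$, let $x_e$ be the indicator that $f$ rejects $e$ from $\nu(f)+e$, and let $y_e$ be the indicator of $e\notin D$. By part 2 of Lemma 6,

$$M(\mu,\nu)=\varepsilon\prod_{i\in F\cup W}s_{C_i}(\varphi_i(\emptyset))\prod_{e\in O}(x_e+y_e-x_ey_e). \tag{4}$$

So $M(\mu,\nu)\neq0$ exactly when every agent $i$ has a pattern $\pi_i$ on $\varphi_i(\emptyset)$ and $x_e=1$ for all $e\in O\cap D$.

Suppose that these conditions hold. The workers' patterns give $C_w(\mu(w))=\mu(w)$ and $H\subseteq D$. By part 2 of Lemma 6, each firm has pattern $\pi_f$ on $\varphi_f(D\setminus H)$, whose menu is $X_f$. In particular $C_f(X_f)=\mu(f)$, and $\mu$ is stable by (1).

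The firms' patterns show that $r$ maps $L$ bijectively onto $H$. The workers' patterns show that sending each contract of $H$ to the contract it displaces is a bijection onto $L$. Thus $T$ restricts to a permutation $\tau$ of $L$, and $\nu=(\mu\setminus L)\cup r(L)$.

These two bijections differ from $\alpha$ and $\beta$ by the permutations $\pi_f$ and $\pi_w$. Therefore

$$\operatorname{sgn}\tau=\operatorname{sgn}(\beta\alpha)\prod_i\operatorname{sgn}\pi_i .$$

A permutation of $L$ with $m$ cycles has sign $(-1)^{|L|-m}$. Hence (4) equals $(-1)^m$, where $m$ is the number of cycles of $\tau$.

Conversely, let $\mu$ be stable, let $Z$ be a union of cycles of $T$, and put $\nu=(\mu\setminus Z)\cup r(Z)$. Since $T$ permutes $Z$ and $T(e)$ is determined by $r(e)$, both $r:Z\to r(Z)$ and the map $r(e)\mapsto T(e)$ are bijections. The first preserves firms and the second preserves workers. So $(\mu,\nu)$ is balanced, with $L=Z$ and $H=r(Z)\subseteq D$.

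For each firm, (2) holds on $\varphi_f(D\setminus H)$ whenever $|J|\le1$. For each worker, it holds on $\varphi_w(\emptyset)$ whenever $|J|\ge k-1$. By Lemma 6, every agent has a pattern on $\varphi_i(\emptyset)$, and $x_e=1$ on $D\setminus H=O\cap D$. So $M(\mu,\nu)\ne0$. ∎

**Theorem 9.** *In a regular market, a stable matching equals $\mu_W$ if and only if its vacancy map has no cycle. Moreover, for all matchings $\mu$ and $\nu$,*

$$\mathbf 1\{\mu_W=\mu\}=\sum_{\nu'}M(\mu,\nu'),\qquad \mathbf 1\{\mu_F=\nu\}=\sum_{\mu'}M(\mu',\nu).$$

**Proof.** Expression (3) is unchanged when we exchange firms with workers and $\mu$ with $\nu$, because $\alpha\beta$ and $\beta\alpha$ have the same number of cycles. Lemma 8, with the sides exchanged, therefore shows that $M(\mu,\nu)\neq0$ also implies that $\nu$ is stable.

Let $\mu$ be stable and let $Z$ be a cycle of its vacancy map. Then $\nu=(\mu\setminus Z)\cup r(Z)$ is stable and differs from $\mu$. The workers' patterns give $C_w(\mu(w)\cup\nu(w))=\nu(w)$ for all $w$, so $\mu\neq\mu_W$. With Lemma 7, this proves the first statement.

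If $\mu$ is not stable, the first sum is zero. If $\mu$ is stable and its vacancy map has $m$ cycles, these cycles are disjoint, and Lemma 8 shows that the sum is $\sum_j\binom mj(-1)^j$. This equals $1$ if $m=0$ and $0$ otherwise. The second identity follows by exchanging the sides. ∎

## 4 Restabilization under random preferences

We first compute the signs of a responsive choice function. Given a ranking, let $t(x,Y)$ be the indicator that $x$ is the best element of $Y+o$.

**Lemma 10.** *For a fixed quota $q$, each sign of a responsive choice function is a linear combination of the indicators $t(x,Y)$, with coefficients that do not depend on the ranking.*

**Proof.** For $S\subseteq X$ and $x\in(X\setminus S)+o$, put

$$u(x,S,X)=\sum_{U\subseteq S}(-1)^{|U|}\,t\big(x,(X\setminus S)\cup U\big).$$

By inclusion–exclusion, this is the indicator that the elements of $X+o$ ranked above $x$ are exactly those of $S$.

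The only possible replacement at a menu is the best rejected contract, so every sign of order at least two vanishes. A sign of order one equals $u(b_1,K+a_1,X)$ if $|K|=q-1$, and vanishes otherwise. A sign of order zero equals $u(o,K,X)$ if $|K|<q$, equals $\sum_{x\in N+o}u(x,K,X)$ if $|K|=q$, and vanishes if $|K|>q$. ∎

From now on $F$, $W$ and $E$ are fixed within each market, and the choice functions are random. An initial matching is a fixed matching whose contracts are almost surely acceptable to their workers.

**Theorem 11.** *Let the choice functions be regular, with any joint distribution. The probabilities $\Pr(\mu_F=\nu)$, $\Pr(\mu_W=\nu)$ and $\Pr(\nu\text{ is stable})$ are linear combinations of the moments*

$$\mathbb E\prod_{i\in F\cup W}s_{C_i}(\varphi_i),$$

*with one frame per agent and with coefficients that do not depend on the distribution. In a many-to-one market, the same holds for $\Pr(R(\mu^0)=\nu)$, for each initial matching $\mu^0$.*

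**Proof.** For the first two probabilities, take expectations in Theorem 9 and use (3). For the third, Lemma 8 shows that $M(\nu,\nu)$ is the indicator that $\nu$ is stable.

Consider $R(\mu^0)$. If $\nu$ leaves unemployed a worker employed at $\mu^0$, the probability is zero. Otherwise, by Lemma 4, it is the probability that $\nu$ is firm-optimal in the truncated market. It thus suffices to write each sign of a truncated worker $w$ as a fixed linear combination of her original signs.

By Lemma 10, it is enough to do this for her truncated first-choice indicators. They are

$$\hat t(e,Y)=t(e,Y\cup\mu^0(w))\quad(e\in Y),\qquad \hat t(o,Y)=1-\sum_{e\in Y}\hat t(e,Y).$$

The indicators $t(e,Y\cup\mu^0(w))$ and the constant $1$ are signs of order zero of her original choice function. ∎

**Definition 12.** The *signature* of a random regular choice function $C$ is the function $\sigma_C(\varphi)=\mathbb E\,s_C(\varphi)$.

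Reordering the lists of a frame changes its sign in a known way, so the signature of an agent with $n$ contracts consists of at most $5^n$ numbers. With independent agents, the moments in Theorem 11 are products of signatures.

Independence is compatible with observing the initial matching. If firms are independent and workers' preferences are known, then by (1) they remain independent conditionally on a given matching having been stable before the disruption.

For the next theorem, let $C$ and $C'$ be random choice functions on a finite set $G$. To *replace* $C$ by $C'$ in a market means the following. Some firm has contract set $G$, with its contracts assigned to workers in any way. Its choice function, drawn independently of all the others, is changed from $C$ to $C'$. The other choice functions keep their joint distribution.

**Theorem 13.** *For random regular choice functions $C$ and $C'$, the following are equivalent.*

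1. *$\sigma_C=\sigma_{C'}$.*
2. *In every regular market, replacing $C$ by $C'$ preserves the distribution of $\mu_F$.*
3. *In every regular market, it preserves the distribution of $\mu_W$.*
4. *In every regular many-to-one market, it preserves the distribution of $R(\mu^0)$ for every initial matching $\mu^0$.*

*If statement 1 fails, then statements 2–4 all fail in one market in which every other agent has a fixed ranking and quota one.*

**Proof.** By independence, each moment in Theorem 11 is an entry of the firm's signature multiplied by a moment of the other agents. So statement 1 implies the others.

Suppose that the signatures differ, and let $(K,N;a;b)$ be a frame of least order $k$ on which they do. Let $X$ be its menu. Regard the elements of $G$ as distinct workers, call the given firm $f$, and add firms $g_1,\dots,g_k$ with one position each. Workers in $K\cup N$ accept only $f$, and workers outside $X$ accept no firm. The other rankings of acceptable partners are

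$$a_j:\ g_j\succ f,\qquad b_j:\ f\succ g_j,\qquad g_j:\ b_j\succ a_j .$$

We use an elementary fact. Let $Q$ be the zero-one matrix of a partial map of $[k]$ into itself. Then

$$\det(I-Q)=\sum_{J\subseteq[k]}(-1)^{|J|}\det Q_{J,J}$$

is the indicator that the map has no cycle. Indeed, without a cycle $Q$ is nilpotent, while the rows of $I-Q$ indexed by a cycle sum to zero.

Let $\mu$ assign $K\cup A$ to $f$ and each $b_j$ to $g_j$. By (1), it is stable exactly when $C(X)=K\cup A$. In that case, put $Q_{jl}=1$ if $b_l$ replaces $a_j$ at $X$, and $Q_{jl}=0$ otherwise. The vacancy map sends $(f,a_j)$ to $(g_l,b_l)$ when $Q_{jl}=1$, and is undefined at $(f,a_j)$ when row $j$ is zero. It sends $(g_l,b_l)$ to $(f,a_l)$, and no contract of $K$ is in its image. So it has a cycle exactly when $Q$ does. Theorem 9 and part 1 of Lemma 6 give

$$\Pr(\mu_W=\mu)=\sum_{J\subseteq[k]}(-1)^{|J|}\,\sigma_C\big(K\cup(A\setminus A_J),\,N\cup(B\setminus B_J);\,a_J;\,b_J\big). \tag{5}$$

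Let $\nu$ assign $K\cup B$ to $f$ and each $a_j$ to $g_j$. It is stable exactly when $C(X\setminus A)=K\cup B$. In that case, put $Q'_{jl}=1$ if $f$ takes $a_j$ and drops $b_l$ from $(K\cup B)+a_j$, and $Q'_{jl}=0$ otherwise. Adding $N$ to this menu does not change the choice, since $N$ is rejected from $X\setminus A$.

Form the vacancy map of $\nu$ with the two sides exchanged. It sends $(g_j,a_j)$ to $(f,b_l)$ exactly when $Q'_{jl}=1$, and it sends $(f,b_l)$ to $(g_l,a_l)$. It is undefined on the contracts of $K$. So it has a cycle exactly when $Q'$ does. Theorem 9 and the second alternative in part 1 of Lemma 6 give

$$\Pr(\mu_F=\nu)=\sum_{J\subseteq[k]}(-1)^{|J|}\,\sigma_C\big(K\cup(B\setminus B_J),\,N;\,a_J;\,b_J\big). \tag{6}$$

In both (5) and (6), the term $J=[k]$ is $(-1)^k\sigma_C(K,N;a;b)$. Every other term has lower order, and so is the same for $C$ and $C'$. Hence statements 2 and 3 fail. Statement 4 fails because $R(\emptyset)=\mu_F$. ∎

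By symmetry, statements 1–3 are also equivalent for a worker.

## 5 First choices and lotteries

**Theorem 14.** *Suppose that all agents are responsive with fixed quotas, and let their rankings have any joint distribution. The distribution of $\mu_F$ and the distribution of $\mu_W$ are linear functions of the probabilities*

$$\Pr\big(\text{each agent } i \text{ ranks } x_i \text{ first in } Y_i+o\big).$$

*In a many-to-one market, so is the distribution of $R(\mu^0)$ for each initial matching $\mu^0$. If the agents are independent, their individual first-choice probabilities suffice.*

**Proof.** Substitute the expressions of Lemma 10 into the moments of Theorem 11 and expand. Each resulting term is a multiple of $\mathbb E\prod_i t_i(x_i,Y_i)$. ∎

For instance, all models of independent rankings with the same logit first-choice probabilities predict the same distribution of the deferred acceptance outcome, whatever the quotas and whichever side proposes.

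The rankings themselves can have very different distributions. In Fishburn's example, the distributions

$$P=\text{uniform on }\{1234,\ 2143\},\qquad P'=\text{uniform on }\{1243,\ 2134\} \tag{7}$$

on rankings of four acceptable partners have disjoint supports. They have the same first-choice probabilities, because each menu tests at most one of the comparisons $1$ versus $2$ and $3$ versus $4$.

The next example shows that Millán's domain requires more than choice probabilities.

**Example 15.** A firm has two positions and five acceptable workers $a,b,c,d,e$. Let $(x,y,z)$ be a uniformly random cyclic rotation of $(c,d,e)$. The firm ranks

$$\{a,b\}\succ\{a,y\}\succ\{a,z\}\succ\{a,x\}\succ\{b,x\}\succ\{b,y\}\succ\{b,z\}\succ\{x,y\},$$

followed by the remaining pairs, the singletons, the empty set and the larger sets. This preference is $2$-separable.

The firm always chooses $a$ and $b$ when they are available. If only $a$ is available, it fills the other position by the ranking $y,z,x$. If only $b$ is available, it uses the ranking $x,y,z$. From $\{x,y,z\}$ it chooses $\{x,y\}$. This description shows that its choice function $C$ is substitutable.

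Obtain $C'$ by exchanging the names $a$ and $b$. Since $(x,y,z)$ and $(y,z,x)$ have the same distribution, so do $C(Y)$ and $C'(Y)$ for every menu $Y$.

At the full menu, $C$ replaces $a$ by $x$ and $b$ by $y$. On the frame $(\emptyset,\{e\};(a,b);(c,d))$, the two signatures are therefore $1/3$ and $-1/3$. In the market of Theorem 13 built on this frame, (5) equals $1-\tfrac13-\tfrac13\pm\tfrac13$. The same matching is worker-optimal with probability $2/3$ under $C$ and with probability $0$ under $C'$.

It also matters that the initial matching is given, rather than an unobserved function of the preferences.

**Example 16.** All quotas are one. For $j=1,2$, let

$$u_j:\ f_j\succ g_j,\qquad v_j:\ g_j\succ f_j,\qquad f_j:\ w\succ v_j\succ u_j,\qquad g_j:\ u_j\succ v_j .$$

Worker $w$ accepts $f_1$ and $f_2$, and the market starts at its worker-optimal matching. Then firms $h_1,h_2$ enter. They accept only $w$, and she prefers both to $f_1$ and $f_2$.

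After restabilization, $w$ is at her preferred entrant. The firm $f_j$ that she left employs $v_j$, while the other firm $f_l$ still employs $u_l$. The final matching thus reveals both of her comparisons. It separates the distributions (7), with $(1,2,3,4)=(h_1,h_2,f_1,f_2)$.

We turn to lotteries. Partition a firm's contracts into classes, and let $n(Y)$ be the vector of the numbers of contracts of $Y$ in each class. Let $h$ be a fixed map on these vectors. A random regular choice function $C$ is a *symmetric tie-breaking of* $h$ if $n(C(Y))=h(n(Y))$ for all $Y$, and the distribution of $C$ is invariant under renaming contracts within classes.

**Theorem 17.** *All symmetric tie-breakings of the same $h$ have the same signature.*

**Proof.** Fix a frame and put $S=K\cup A$. By symmetry, $C(X)$ is uniform over the subsets of $X$ with class counts $h(n(X))$. So $\Pr(C(X)=S)$ depends only on $h$. If this probability is zero, so is the signature entry. Otherwise, condition on $C(X)=S$.

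The conditional distribution is invariant under permutations of $X\setminus S$ that preserve classes. The vector $h(n(X-a_j))-n(S-a_j)$ determines whether $a_j$ has a replacement, and to which class it belongs.

If two members of $B$ are in the same class, exchanging them reverses the sign. The conditional expectation is then zero.

Suppose that the members of $B$ are in distinct classes. The sign vanishes unless all the replacements exist and their classes are those of $b_{\pi(1)},\dots,b_{\pi(k)}$ for some $\pi$, which is determined by $h$. In that case the list of replacements is uniform on the product of these $k$ classes within $X\setminus S$, because the permutations act transitively on this product. The conditional expectation is $\operatorname{sgn}\pi$ divided by the size of the product. ∎

Together with Theorem 13, this has two consequences for regular markets in which firms randomize independently.

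First, give each firm any substitutable and $q$-separable preference, and shuffle the names of its acceptable workers uniformly. Each outcome in Theorem 13 then has exactly the distribution that it has when the firms are responsive, with the same quotas and uniformly random rankings of their acceptable workers.

Second, a firm with coarse priorities may break ties with one uniform lottery, or fill its positions in turn with an independent uniform lottery for each. Both rules fill the quota and hire the same numbers from each priority class. The second is substitutable because the set left after each position is filled grows with the menu. So the two rules give the same distribution of each outcome.

These statements concern each outcome separately. They do not extend to the whole stable set.

**Example 18.** Firms $f$ and $g$ have two positions each. Workers $1,2$ prefer $f$, workers $3,4$ prefer $g$, and everyone is acceptable.

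With responsive firms there are at most three stable matchings. Indeed, if $f$ employs exactly one of $1,2$, stability requires it to be the one that $f$ prefers, and likewise for $g$ and $3,4$.

With one lottery per position, it can happen that $f$ uses the rankings $3124$ and $4213$, while $g$ uses $1342$ and $2431$. By (1), four matchings are then stable: those giving $f$ the sets $\{3,4\}$, $\{1,4\}$, $\{2,3\}$ and $\{1,2\}$, and giving $g$ the other two workers.

## 6 Markets without the law of aggregate demand

In this section choice functions are only required to be substitutable and consistent. The complete invariant is then much larger.

**Theorem 19.** *Let $C$ and $C'$ be random substitutable and consistent choice functions on $G$. Replacing $C$ by $C'$ preserves the distribution of $\mu_F$ in every market with substitutable and consistent choice functions if and only if*

$$(C(X_1),\dots,C(X_k))\quad\text{and}\quad(C'(X_1),\dots,C'(X_k))$$

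*have the same distribution for every chain $G\supseteq X_1\supseteq\dots\supseteq X_k$.*

**Proof.** The firm-proposing deferred acceptance algorithm computes $\mu_F$ (Fleiner 2003; Hatfield and Milgrom 2005). It consults each firm only on its decreasing sequence of menus of contracts not yet rejected. Conditionally on the other choice functions, the probability of each possible run is thus the probability of given choices along a given chain. This proves sufficiency.

For necessity, fix a chain of nonempty menus and sets $S_t\subseteq X_t$. By inclusion–exclusion, it suffices to recover the probability of the event

$$\mathcal A=\{S_t\subseteq C(X_t)\text{ for all }t\}.$$

Regard $G$ as a set of workers, and call the given firm $f$. Workers outside $X_1$ accept no firm. Add a firm $g$ and, for each $x\in X_1$, a worker $c_x$ and a firm $h_x$ with one position. Let

$$x:\ h_x\succ f\succ g,\qquad c_x:\ g\succ h_x,\qquad h_x:\ c_x\succ x .$$

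Let $\ell(x)$ be the last index $t$ with $x\in X_t$. From a menu $Y$, firm $g$ takes all of $Y\cap X_1$. It takes an available $c_x$ exactly when $Y$ is disjoint from $S_1\cup\dots\cup S_{\ell(x)}$. This rule is substitutable and consistent.

Let $\nu$ assign each $x\in X_1$ to $h_x$ and each $c_x$ to $g$. These are their first choices, so $\nu$ is stable. We show that $\mu_F=\nu$ exactly when $\mathcal A$ holds.

Suppose that $\mathcal A$ holds, and let $\mu$ be stable. Assume inductively that each $x\in X_1\setminus X_t$ is at $h_x$, and that $g$ employs nobody in $S_1\cup\dots\cup S_{t-1}$. Then $\mu(f)\subseteq X_t$. A member of $S_t$ employed by $g$ would block with $f$, by substitutability. So $g$ employs nobody in $S_1\cup\dots\cup S_t$. For each $x$ with $\ell(x)=t$, stability now places $c_x$ at $g$, and hence $x$ at $h_x$. By induction $\mu=\nu$.

Suppose that $\mathcal A$ fails, and let $t$ be the first index with $S_t\not\subseteq C(X_t)$. For $x\in X_1\setminus X_t$, assign $x$ to $h_x$ and $c_x$ to $g$. Assign $C(X_t)$ to $f$, the rest of $X_t$ to $g$, and each remaining $c_x$ to $h_x$.

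For $s<t$, substitutability gives $S_s\cap X_t\subseteq C(X_t)$. So $g$ employs nobody in $S_1\cup\dots\cup S_{t-1}$, but it does employ a member of $S_t$. It therefore keeps its workers $c_x$ and rejects the others. Condition (1) also holds for $f$ and for each $h_x$. This matching is stable, and the workers of $X_t$ find it worse than $\nu$. Hence $\mu_F\neq\nu$. ∎

For a responsive firm with one position, the event that it has a given ranking of acceptable workers is described by its choices along one chain. So without LAD, the entire distribution of this ranking matters. The last theorem shows that any violation of LAD makes first-choice probabilities insufficient.

**Theorem 20.** *Let $C_g$ be a substitutable and consistent choice function that violates LAD. There is a market containing a firm with this choice function, in which all other agents are responsive with quota one and only one of them is random, such that the distributions $P$ and $P'$ in (7) give different distributions of $\mu_F$.*

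**Proof.** There are $X$ and $a\in X$ with $|C_g(X-a)|>|C_g(X)|$. Consistency gives $a\in C_g(X)$. Hence there are distinct $b,c\in C_g(X-a)\setminus C_g(X)$.

Regard the contracts of $g$ as distinct workers. Add workers $u,v$ and firms $f,h$ with one position each. Let

$$a:\ h\succ f\succ g,\qquad b:\ g\succ f,\qquad c:\ g\succ h,\qquad h:\ c\succ a .$$

The other workers of $X$ accept only $g$. Workers $u$ and $v$ accept only $f$, and all remaining workers accept no firm. The ranking of $f$ has distribution $P$ or $P'$, with $(1,2,3,4)=(b,a,u,v)$.

If $f$ ranks $b$ first, assigning $C_g(X)$ to $g$, $b$ to $f$ and $c$ to $h$ is stable. By Theorem 3, $f$ employs $b$ at $\mu_F$.

If $f$ ranks $a$ first, every stable matching places $a$ at $f$ or at $h$. All other workers of $X$ rank $g$ first, so by (1) firm $g$ employs $C_g(X-a)$. This set includes $b$ and $c$. Stability then places $a$ at $h$, and $f$ employs the better of $u$ and $v$.

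Thus $f$ employs $u$ at $\mu_F$ with probability $0$ under $P$, and with probability $1/2$ under $P'$. ∎
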